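\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,parskip}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\yield}{\mathrm{Yield}}

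\title{Model-free selective inference under unknown covariate shift\\ via budgeted conformal p-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformalized selection (WCS), due to Jin and Cand\`es, selects test units with large unobserved responses. It controls the false discovery rate (FDR) in finite samples when the density ratio between the test and calibration populations is known. Does the guarantee survive if we only know a class that contains this ratio? How many discoveries must we then give up?

We introduce a procedure that controls the FDR at the nominal level in finite samples for every class of weights, with no boundedness condition and no model for the response. WCS is the special case of a class with one element. We then determine the cost in power. For a class of $K$ bounded weight functions and samples of size $k$, the expected number of true discoveries per test unit is within $O(k^{-1/2}+k^{-1}\log K)$ of an oracle benchmark. No FDR-controlling procedure has a better worst-case rate, and the first term is unavoidable even with known weights. The upper bound extends to infinite classes through their entropy. In particular, the known-weight rate is attained when the shift is an unknown monotone function of the prediction, or follows a sufficiently sparse logistic model.
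\end{abstract}

\section{Introduction}

Predictive models are often used to decide which compounds to synthesize or which patients to treat. The labeled examples on which such a shortlist is calibrated were usually chosen by someone, so they differ from the new candidates. Reweighting removes the difference if we know how the examples were chosen. More often we know only the form of the mechanism. A chemist may have preferred compounds with high predicted activity, without recording how strongly. Treatment in an observational study may have depended on a few covariates, without our knowing which. This paper shows that knowledge of this kind suffices for finite-sample error control, and finds the price of not knowing more.

\subsection{Selection when the shift is unknown}

We observe calibration data $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, drawn i.i.d.\ from $P$. For test units $Z_{n+j}=(X_{n+j},Y_{n+j})\sim Q$, $j=1,\dots,m$, we observe only $X_{n+j}$ and a threshold $c_{n+j}$. Unit $j$ is \emph{null} if $Y_{n+j}\le c_{n+j}$. We seek a set $\cR\subseteq\{1,\dots,m\}$ with $\fdr\le q$, for a given $q\in(0,1)$, and with a large yield, where
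\[
\fdr=\EE\bigg[\frac{|\{j\in\cR: Y_{n+j}\le c_{n+j}\}|}{1\vee|\cR|}\bigg],\qquad
\yield=\EE\bigg[\frac{|\{j\in\cR: Y_{n+j}> c_{n+j}\}|}{m}\bigg].
\]
Under covariate shift, the two populations are related by
\begin{equation}\label{eq:shift}
\frac{dQ}{dP}(x,y)\propto w^\star(x).
\end{equation}

The main theorem of Jin and Cand\`es \cite[Section 3.2]{JC} states that WCS has $\fdr\le q$ when it is given $w^\star$. If it is given an independent estimate $\hat w$ instead, their bound \cite[Section 3.3]{JC} becomes
\begin{equation}\label{eq:plugin}
\fdr\le q\,\EE\bigg[\frac{\hat\gamma^2}{1+q(\hat\gamma^2-1)/m}\bigg],\qquad
\hat\gamma=\sup_x\max\bigg\{\frac{\hat w(x)}{w^\star(x)},\frac{w^\star(x)}{\hat w(x)}\bigg\}.
\end{equation}
The inflation factor is not observable, and it is of first order in the estimation error. Even for a correctly specified logistic model with Gaussian covariates, any error in the slope makes $\hat\gamma$ infinite.

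\subsection{Preview of results}

\paragraph{FDR control without knowing the weights.}
Theorem~\ref{thm:fdr} gives $\fdr\le q$ under the independence assumption of \cite{JC} and the condition that $w^\star$ belongs to a given class $\cW$. The class is arbitrary, and the choice $\cW=\{w^\star\}$ recovers WCS. The theorem also allows each test unit its own shift, and allows a bounded dependence of the density ratio on the response, as arises under unmeasured confounding.

\paragraph{A second-order cost in power.}
Protecting against every member of $\cW$ is useful only if discoveries remain. To this end we divide the error budget among the test units by a learned function $b(x)$, chosen so that all plausible weights give almost the same p-values. For $K$ bounded candidate weights, Theorem~\ref{thm:power} bounds the loss of yield by a constant times
\begin{equation}\label{eq:rate}
\frac1{\sqrt k}+\frac{\log K}{k},
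\end{equation}
where $k$ is the size of a training fold and $n,m\ge k$. The weights themselves can in general be estimated only to accuracy $\sqrt{(\log K)/k}$, so we pay the \emph{square} of the estimation error. The bound needs no smoothness, continuity or margin condition on the responses or the scores.

\paragraph{A matching lower bound.}
Theorem~\ref{thm:lower} shows that \eqref{eq:rate} is the minimax rate over classes of size $K$, with no logarithmic gap. Thus ignorance of the weights leaves the worst-case rate unchanged exactly when $\log K=O(\sqrt k)$.

\subsection{Related work}

FDR control with conformal p-values was developed for exchangeable data in \cite{Bates,JC0}. The extension in \cite{JC} rests on weighted exchangeability \cite{Tib}. Lee and Ren \cite{LR} increase the power of WCS by conditional calibration. Bai and Jin \cite{BJ} treat general losses and study robustness to estimated weights. Lim \cite{Lim} and Li and Zhang \cite{LZ} show that the Benjamini--Hochberg (BH) procedure \cite{BH} can exceed its level on weighted conformal p-values. In these works, finite-sample control at the nominal level under a shift requires the true weights.

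The closest result for unknown weights is due to Choi \cite{Choi}. For label shift with finitely many classes and feature cells, he maximizes a weighted conformal p-value over a confidence region, in the manner of Berger and Boos \cite{BB}. He proves finite-sample FDR control for a rule that accepts or discards a proposed batch, and leaves the optimization of yield open. We also use maximization, a confidence region and a cutoff chosen in advance. Liu et al.\ \cite{Liu} certify a selective risk when the weights are constant on known cells, and show that consistent certification is impossible if the weights are merely bounded. Worst-case weights for a single prediction set appear in \cite{JRC}. To our knowledge, the use of a budget to cancel the uncertainty in the weights, and the resulting optimal rate \eqref{eq:rate} for FDR-controlled selection, are new.

Our budget is a form of p-value weighting \cite{GRW}. The property we ask of it is multiaccuracy \cite{HKRR}, whose value under unknown shifts was identified by Kim et al.\ \cite{Kim}; see \cite{DDZ,GCC} for coverage guarantees over classes of shifts. We learn the budget by defensive forecasting \cite{VTS} with the multiplicative update of \cite{CMS}. A related second-order online-to-batch bound is given in \cite{Oko}. The product form of our error is familiar from doubly robust estimation \cite{RRZ}, and our lower bound perturbs the weights and the regression together, as in \cite{RTLV}.

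\section{Budgeted conformal p-values}

\subsection{Construction}

Fix a score $V(x,y)\in\RR$ that is nondecreasing in $y$. It may be trained on separate data. Write $V_i=V(X_i,Y_i)$ and $\hat V_{n+j}=V(X_{n+j},c_{n+j})$, so that $V_{n+j}\le\hat V_{n+j}$ when $j$ is null. Fix also a class $\cW$ of nonnegative functions on $\cX$ and a number $\Gamma\ge1$.

\begin{assumption}\label{ass:main}
The calibration data are i.i.d.\ from $P$, and the following hold for each $j$.
\begin{enumerate}[(i)]
\item $Z_1,\dots,Z_n,Z_{n+j}$ and the pairs $(X_{n+\ell},c_{n+\ell})$, $\ell\ne j$, are mutually independent.
\item The law of $Z_{n+j}$ has a density with respect to $P$ proportional to a function $r_j$ that satisfies $w(x)\le r_j(x,y)\le\Gamma w(x)$ for some $w\in\cW$.
\end{enumerate}
\end{assumption}

Part (i) is the independence condition of \cite{JC}. Part (ii) holds with $\Gamma=1$ under \eqref{eq:shift} whenever $w^\star\in\cW$.

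Let $I_j=\{1,\dots,n,n+j\}$. Let $\Omega_j$ be the set of vectors $(\omega_i)_{i\in I_j}$ for which some $w\in\cW$ satisfies $w(X_i)\le\omega_i\le\Gamma w(X_i)$ for all $i\in I_j$. Given a \emph{budget} $b:\cX\to[0,1]$, define
\begin{equation}\label{eq:A}
A_j(t)=\bar b_j\cdot\sup_{\omega\in\Omega_j}\frac{\omega_{n+j}+\sum_{i=1}^n\omega_i\ind\{V_i\le t\}}{\sum_{i\in I_j}\omega_i\,b(X_i)},
\qquad \bar b_j=\frac{1+\sum_{\ell\ne j}b(X_{n+\ell})}{m}.
\end{equation}
We set $0/0=0$ and $a/0=\infty$ for $a>0$, and we assume that suprema over $\cW$ are measurable. The \emph{budgeted conformal p-value} is $p_j=A_j(\hat V_{n+j})$. These quantities are valid on average over the test units. The proof is in Appendix~\ref{app:p}.

\begin{lemma}\label{lem:p}
Under Assumption~\ref{ass:main}, $\frac1m\sum_{j=1}^m\PP(p_j\le s,\ Y_{n+j}\le c_{n+j})\le s$ for every $s>0$.
\end{lemma}

For $\cW=\{w^\star\}$, $\Gamma=1$ and $b\equiv1$, we obtain the weighted conformal p-value of \cite{JC}, except that we count ties. Some rule for ties is needed: with a constant score and constant weights, a strict inequality in \eqref{eq:A} would give every unit the p-value $1/(n+1)$.

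\subsection{The role of the budget}

The following calculation is only motivation. Write $Ph$ for the mean of $h$ under $P$, and put $L_t(x,y)=\ind\{V(x,y)\le t\}$. For $\Gamma=1$, the population version of \eqref{eq:A} is the supremum over $w\in\cW$ of
\[
Qb\cdot\frac{P(wL_t)}{P(wb)}.
\]
This expression equals the ideal value $QL_t$ in two cases: when $w=w^\star$, whatever the budget, and when $b(x)=\EE[L_t\mid X=x]$, whatever the weight. We may therefore hope that its error is a product of two errors. The conditional expectation cannot be learned at any rate without assumptions. Section~\ref{sec:power} shows that it suffices to match it along linear combinations of two candidate weights.

\section{Finite-sample FDR control}

\subsection{Budgeted Conformalized Selection}

Budgeted Conformalized Selection (BCS) at level $\alpha\in(0,1)$ has two steps. The first assigns a number $e_j\ge0$ to each test unit, by one of two rules.
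\begin{enumerate}[(a)]
\item \emph{BH cutoff.} Apply BH at level $\alpha$ to $A_j(\hat V_{n+1}),\dots,A_j(\hat V_{n+m})$, and let $R_j$ be the number of rejections. Set $e_j=m/(\alpha R_j)$ if $j$ is rejected, and $e_j=0$ otherwise.
\item \emph{Trained cutoff.} Given a number $\hat t$ chosen in advance, set $e_j=\ind\{\hat V_{n+j}\le\hat t\}/A_j(\hat t)$.
\end{enumerate}
The second step is the pruning of \cite{JC}, written as a randomized e-BH procedure \cite{WR,XR}. It returns
\begin{equation}\label{eq:prune}
\cR=\{j:\xi_j\le\alpha r^*e_j/m\},\qquad
r^*=\max\big\{r\in\{0,\dots,m\}: |\{j:\xi_j\le\alpha re_j/m\}|\ge r\big\}.
\end{equation}
The $\xi_j$ are independent of the data. They are i.i.d.\ uniform on $(0,1]$ (heterogeneous pruning), all equal to one such uniform variable (homogeneous pruning), or all equal to $1$ (deterministic pruning).

\subsection{Theoretical guarantee}

The next theorem is proved in Appendix~\ref{app:fdr}.

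\begin{theorem}\label{thm:fdr}
Under Assumption~\ref{ass:main}, BCS at level $\alpha$ satisfies $\fdr\le\alpha$ for all $n$ and $m$, every budget, both cutoffs and all three prunings.

If $\cW=\{w^\star\}$, $\Gamma=1$, $b\equiv1$ and no calibration score equals a test score $\hat V_{n+j}$, then BCS with the BH cutoff returns the same set as WCS with the corresponding pruning.
\end{theorem}

The proof follows the leave-one-out analysis of \cite{JC}, with three observations.
\begin{itemize}
\item \emph{Symmetry:} the set $\Omega_j$ treats unit $j$ like a calibration unit, so the supremum does not disturb weighted exchangeability.
\item \emph{Change of measure:} the true weights are among those in the supremum, which bounds $\EE[e_j\ind\{j\text{ null}\}]$ by $\EE[b(X_{n+j})/\bar b_j]$.
\item \emph{A fixed total:} the ratios $b(X_{n+j})/\bar b_j$ sum to at most $m$, whatever the shift. As noted in \cite{RB}, such a bound on the sum is all that e-BH needs.
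\end{itemize}

\subsection{Learning the inputs}\label{sec:learn}

Training data can shrink the class. Suppose that \eqref{eq:shift} holds with $w^\star\in\cW$, and that the members of $\cW$ are positive. Let $X_1',\dots,X_k'\sim P_X$ and $X_1'',\dots,X_k''\sim Q_X$ be independent. Choose a subset $\cW_0\subseteq\cW$ with $K$ elements and a number $\delta\in(0,q)$, and define
\begin{equation}\label{eq:conf}
\cL(w)=\prod_{s=1}^k\frac{w(X_s'')}{w(X_s')+w(X_s'')},\qquad
\hat\cW=\Big\{w\in\cW:\ \cL(w)\ge\frac\delta K\max_{u\in\cW_0}\cL(u)\Big\}.
\end{equation}
This nonempty set is a likelihood-ratio confidence region in the spirit of \cite{WRB}. The likelihood is that of the order within each pair, so it involves neither $P$ nor a normalizing constant.

\begin{corollary}\label{cor:learn}
Suppose in addition that Assumption~\ref{ass:main}(i) holds. Let $\hat\cW$, $b$ and $\hat t$ be computed from training data independent of the calibration and test data. Then BCS with class $\hat\cW$ at level $\alpha=q-\delta$ has $\fdr\le q$.
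\end{corollary}

The proof is in Appendix~\ref{app:learn}. No bound on the weights is required, so the corollary covers the Gaussian logistic model for which \eqref{eq:plugin} is vacuous.

\section{The optimal cost in power}\label{sec:power}

\subsection{Setting and benchmark}

In this section $\Gamma=1$, and we assume the following.

\begin{assumption}\label{ass:power}
The calibration data are i.i.d.\ from $P$. The test triples $(X_{n+j},Y_{n+j},c_{n+j})$ are i.i.d.\ and independent of them, and \eqref{eq:shift} holds with $w^\star\in\cW$. All members of $\cW$ take values in $[1,B]$. There are a set $\cW_0\subseteq\cW$ with $K$ elements and functions $\Delta_u:\cX\to[0,B]$, $u\in\cW_0$, with $P\Delta_u\le\eta$, such that every $w\in\cW$ satisfies $|w-u|\le\Delta_u$ for some $u\in\cW_0$.
\end{assumption}

For a finite class we take $\cW_0=\cW$ and $\eta=0$. In general, $\log K$ plays the role of a bracketing entropy in $L_1(P)$. The procedure uses $\cW$, $\cW_0$ and $B$, but not $\eta$.

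Let $F$ and $G$ be the distribution functions of $V_{n+1}$ and $\hat V_{n+1}$. The list $\{j:\hat V_{n+j}\le t\}$ contains on average a fraction $G(t)$ of the test units, and its null members make up a fraction at most $F(t)$ of the test units. An oracle that knows $F$ and $G$ can thus report this list with probability $\min\{1,qG(t)/F(t)\}$ and keep $\fdr\le q$. By optimizing over $t$, it can guarantee any yield below
\begin{equation}\label{eq:bench}
\Pi^\star=\sup_{t\in\RR}\psi\big(F(t),G(t)\big),\qquad \psi(f,g)=(g-f)_+\min\{1,qg/f\}.
\end{equation}

\begin{definition}
The score is \emph{clipped} if $V(X,Y)=V(X,c)$ when $Y\le c$, while $V(X,Y)$ exceeds every possible value of $\hat V_{n+1}$ when $Y>c$.
\end{definition}

An example is $V(x,y)=M\ind\{y>c(x)\}-\hat\mu(x)$, where the threshold is a function of $x$, the predictor $\hat\mu$ is bounded and $M$ is large. Such scores are used in \cite{JC0,JC} because of their power.

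\subsection{Training the budget and the cutoff}\label{sec:train}

We use two independent training folds, independent of the calibration and test data. Each has $k$ labeled draws from $P$ and, independently, $k$ unlabeled draws $(X,c)$ from the test population. Denote the first fold by $(X_s',Y_s')$ and $(X_s'',c_s'')$, $s\le k$. Put
\[
\delta=\frac q{2k},\qquad \rho_0=\min\Big\{1,\frac{\log(2Kk)}{k}\Big\},\qquad \cT=\{V(X_s'',c_s''):s\le k\}.
\]

\paragraph{Step 1: the class.} Compute $\hat\cW$ from the first fold by \eqref{eq:conf}.

\paragraph{Step 2: the budgets.} Let $\cF$ be the finite family of functions
\[
f(x,v)=\big(au(x)+a'u'(x)\big)\ind\{v\le t\},\qquad u,u'\in\cW_0,\quad t\in\cT,\quad a,a'\in\Big\{\frac{i}{4Bk}:i=-k,\dots,k\Big\}.
\]
Start from $M_0(f)=1$. For $s=1,\dots,k$, breaking ties by a fixed rule, define
\begin{align}
v_s(x)&\in\operatorname*{argmax}_{v\in\cT\cup\{\infty\}}\ \sum_{f\in\cF}M_{s-1}(f)f(x,v),\label{eq:forecast}\\
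M_s(f)&=M_{s-1}(f)\big\{1+f\big(X_s',V(X_s',Y_s')\big)-f\big(X_s',v_s(X_s')\big)\big\}.\notag
\end{align}
For $t\in\cT$, set $\beta_t(x)=\frac1k\sum_{s=1}^k\ind\{v_s(x)\le t\}$ and $b_t=\max\{\beta_t,\rho_0\}$.

\paragraph{Step 3: the cutoff.} Treat the second fold as calibration and test data. On it, let $\hat F(t)$ be the value $A_1(t)$ computed with class $\hat\cW$ and budget $b_t$. Let $\hat G$ be the empirical distribution function of its unlabeled scores $V(X,c)$. Choose $\hat t\in\cT$ to maximize $\psi(\hat F(t),\hat G(t))$.

\emph{Trained BCS} is BCS at level $q-\delta$ with class $\hat\cW$, budget $b_{\hat t}$, trained cutoff $\hat t$ and homogeneous pruning.

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:power}
Suppose that Assumption~\ref{ass:power} holds and $n,m\ge k$. Then trained BCS has $\fdr\le q$, and
\begin{equation}\label{eq:upper}
\yield\ \ge\ \Pi^\star-C\Big(\frac1{\sqrt k}+\frac{\log K}{k}+\eta\Big),
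\end{equation}
where $C$ depends only on $q$ and $B$. If the score is clipped, then \eqref{eq:upper} also holds with $\Pi^\star$ replaced by the yield of WCS run with the true weight $w^\star$, with ties counted and any of the three prunings.
\end{theorem}

The proof is in Appendix~\ref{app:power}. Step 1 confines the weights to a ball of squared radius $O(\rho_0+\eta)$. Step 2 makes the p-values vary over this ball by the squared radius rather than by the radius. The next theorem, proved in Appendix~\ref{app:lower}, shows that neither of the first two error terms can be improved.

\begin{theorem}\label{thm:lower}
For every $q\in(0,1)$ there is $c_q>0$ with the following property. For all $K,N\ge1$ there is a class $\cW$ of $K$ functions with values in $[1,3]$, in a problem with binary responses, thresholds $0$ and a clipped score, for which the following holds for every $m$. Take any randomized procedure that uses $N$ labeled draws from $P$ and any number of unlabeled draws from $Q$, and has $\fdr\le q$ whenever $w^\star\in\cW$. Then for some $(P,Q)$ with $w^\star\in\cW$,
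\[
\yield\ \le\ \Pi^\star-c_q\min\Big\{1,\ \frac1{\sqrt N}+\frac{\log K}{N}\Big\}.
\]
\end{theorem}

Splitting $N\ge3$ labeled observations into three nearly equal parts, we see that the two theorems match up to a constant whenever $m\ge N/3$. The case $K=1$ shows that the term $N^{-1/2}$ is present with known weights. The case $\log K\ge N$ shows that some restriction on the class is necessary for the loss to vanish.

\begin{remark}[Scope]
Boundedness of the weights is used only for power, not for FDR control. The lower bound concerns the worst class of each size, and particular classes may be easier. For a score that is not clipped, $\Pi^\star$ counts only the true discoveries certified by $G-F$. For a finite class, the procedure runs in time polynomial in $K$ and the sample sizes. We make no claim of computational efficiency for infinite classes.
\end{remark}

\section{Applications}

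\subsection{Screening guided by a predictor}

In the drug discovery experiments of \cite[Section 4]{JC}, the chance that a molecule is labeled increases with a prediction $\hat\mu(x)$, and this dependence is taken as known. Suppose we know only that $w^\star=g\circ\hat\mu$ for some nonincreasing $g:[0,1]\to[1,B]$. Suppose also that $\hat\mu(X)\in[0,1]$ has a bounded density under $P$.

Cut $[0,1]$ into $J=\lceil\sqrt k\rceil$ equal cells. Let $\cW_0$ consist of the nonincreasing step functions on these cells with values among $J+1$ equally spaced levels from $1$ to $B$, composed with $\hat\mu$. Then $K\le4^J$. Given $g$, round its value at the left end of cell $i$ upward to a level $u_i$. The error on that cell is at most $u_i-u_{i+1}+B/J$, where $u_{J+1}=1$. Summing over cells gives $\eta=O(1/J)$. Theorem~\ref{thm:power} now gives $\fdr\le q$ with a loss of $O(k^{-1/2})$, which is the known-weight rate.

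\subsection{Individual treatment effects in observational studies}

To find control units with a positive treatment effect, one calibrates on treated units. The weight is then $w^\star\propto(1-e)/e$, where $e$ is the propensity score \cite[Section 5.2]{JC}. Under a logistic model, $w^\star(x)\propto\exp(\theta^\top x)$ with $\theta$ unknown, and Corollary~\ref{cor:learn} gives $\fdr\le q$.

Suppose further that $x\in[-1,1]^p$, that $\|\theta\|_1$ is bounded by a known constant, and that $\theta$ has at most $s$ nonzero entries. Rounding each entry toward zero on a grid of mesh $1/(sk)$ gives $\eta=O(1/k)$ and $\log K=O(s\log(2pk))$. The loss relative to $\Pi^\star$ is then
\[
O\Big(\frac1{\sqrt k}+\frac{s\log(2pk)}{k}\Big).
\]

Multiple testing under unmeasured confounding was left open in \cite[Section 5.2]{JC}. Suppose that confounding changes the density ratio by a factor between $1/\Lambda$ and $\Lambda$, as in the sensitivity model of \cite{JRC}. Then Assumption~\ref{ass:main}(ii) holds with $\Gamma=\Lambda^2$, and Theorem~\ref{thm:fdr} gives finite-sample FDR control. We do not study power in this case.

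\appendix

\section{Proofs for finite-sample FDR control}

\subsection{Proof of Lemma~\ref{lem:p}}\label{app:p}

Let $\cG_j$ be generated by the unordered collection $[Z_i:i\in I_j]$ and the pairs $(X_{n+\ell},c_{n+\ell})$, $\ell\ne j$. Define
\[
\bar A_j(t)=\bar b_j\cdot\sup_{\omega\in\Omega_j}\frac{\sum_{i\in I_j}\omega_i\ind\{V_i\le t\}}{\sum_{i\in I_j}\omega_ib(X_i)}.
\]
Both $A_j$ and $\bar A_j$ are nondecreasing, and they agree for $t\ge V_{n+j}$. The function $\bar A_j$ is symmetric in $(Z_i)_{i\in I_j}$, so it is $\cG_j$-measurable.

\begin{lemma}\label{lem:key}
If each $\tau_j\in[-\infty,\infty)$ is $\cG_j$-measurable, then $\sum_{j=1}^m\EE\big[\ind\{V_{n+j}\le\tau_j\}/\bar A_j(\tau_j)\big]\le m$.
\end{lemma}

\begin{proof}
Fix $j$ and put $\omega_i=r_j(Z_i)$, so that $\omega\in\Omega_j$. The joint density of $(Z_i)_{i\in I_j}$ with respect to $P^{n+1}$ is proportional to $r_j(z_{n+j})$, and these variables are independent of the other test pairs. Given $\cG_j$, the point $Z_{n+j}$ is therefore drawn from the unordered collection with probabilities proportional to $\omega_i$. Hence
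\[
\EE\bigg[\frac{\ind\{V_{n+j}\le\tau_j\}}{\bar A_j(\tau_j)}\,\bigg|\,\cG_j\bigg]
=\frac{\sum_{i\in I_j}\omega_i\ind\{V_i\le\tau_j\}}{\bar A_j(\tau_j)\sum_{i\in I_j}\omega_i}
\le\frac{\sum_{i\in I_j}\omega_ib(X_i)}{\bar b_j\sum_{i\in I_j}\omega_i}
=\EE\bigg[\frac{b(X_{n+j})}{\bar b_j}\,\bigg|\,\cG_j\bigg].
\]
The inequality is trivial if the numerator on its left is zero or $\bar A_j(\tau_j)=\infty$. Otherwise it follows by evaluating the supremum at $\omega$. Since $b\le1$, we have $m\bar b_j\ge\sum_{\ell=1}^mb(X_{n+\ell})$ for every $j$. Thus $\sum_jb(X_{n+j})/\bar b_j\le m$.
\end{proof}

For a $\cG_j$-measurable $s_j>0$, let $\tau_j=\max\{V_i:i\in I_j,\ \bar A_j(V_i)\le s_j\}$, with $\max\varnothing=-\infty$. If $j$ is null and $p_j\le s_j$, then $\bar A_j(V_{n+j})\le\bar A_j(\hat V_{n+j})=p_j\le s_j$. It follows that $V_{n+j}\le\tau_j$ and $\bar A_j(\tau_j)\le s_j$. Lemma~\ref{lem:key} therefore gives
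\begin{equation}\label{eq:random-level}
\sum_{j=1}^m\EE\bigg[\frac{\ind\{p_j\le s_j,\ j\text{ null}\}}{s_j}\bigg]\le m.
\end{equation}
Taking $s_j=s$ proves Lemma~\ref{lem:p}.\qed

\subsection{Proof of Theorem~\ref{thm:fdr}}\label{app:fdr}

We use the following deterministic fact, which is the leave-one-out step of \cite{JC}.

\begin{lemma}\label{lem:bh}
Fix $j$ and numbers $(a_\ell)_{\ell\le m}$, $(a'_\ell)_{\ell\ne j}$. Suppose that for each $\ell\ne j$, either $a_\ell=a'_\ell$ or $\max\{a_\ell,a'_\ell\}\le a_j$. Let
\[
R'=\max\big\{r\in\{1,\dots,m\}:1+|\{\ell\ne j:a'_\ell\le\alpha r/m\}|\ge r\big\}.
\]
Then BH at level $\alpha$, applied to $(a_\ell)$, rejects $j$ if and only if $a_j\le\alpha R'/m$. In that case it makes $R'$ rejections.
\end{lemma}

\begin{proof}
For every $r$ with $\alpha r/m\ge a_j$, the counts $|\{\ell:a_\ell\le\alpha r/m\}|$ and $1+|\{\ell\ne j:a'_\ell\le\alpha r/m\}|$ agree. Each of the two conditions says that this count is at least $r$ for some such $r$. When they hold, both $R'$ and the number of BH rejections equal the largest such $r$.
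\end{proof}

\paragraph{The first step.} We claim that
\begin{equation}\label{eq:compound}
\sum_{j=1}^m\EE\big[e_j\ind\{j\text{ null}\}\big]\le m.
\end{equation}
For the trained cutoff, a null unit with $\hat V_{n+j}\le\hat t$ has $V_{n+j}\le\hat t$, and hence $A_j(\hat t)=\bar A_j(\hat t)$. The claim follows from Lemma~\ref{lem:key} with $\tau_j=\hat t$.

For the BH cutoff, put $a_\ell=A_j(\hat V_{n+\ell})$ and $a'_\ell=\bar A_j(\hat V_{n+\ell})$. Then $s_j=\alpha R'/m$ is $\cG_j$-measurable. Suppose that $j$ is null. If $\hat V_{n+\ell}\ge\hat V_{n+j}$, then $a_\ell=a'_\ell$. Otherwise both numbers are at most $a_j=p_j$, by monotonicity. Lemma~\ref{lem:bh} gives $e_j=\ind\{p_j\le s_j\}/s_j$, and the claim follows from \eqref{eq:random-level}.

\paragraph{The pruning step.} This argument is standard \cite{BR,JC}. The count in \eqref{eq:prune} is nondecreasing in $r$, so maximality gives $|\cR|=r^*$. Condition on all the data and write $a=\alpha e_j/m$. We show that $\ind\{j\in\cR\}/(1\vee|\cR|)$ has conditional mean at most $a$. This is clear if $a=0$. It is also clear for deterministic pruning, where $j\in\cR$ means $1\le ar^*$.

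For the random prunings, regard $r^*$ as a function of $\xi=\xi_j$, holding the other $\xi_\ell$ fixed in the heterogeneous case. This function is nonincreasing. Let $S=\{\xi\in(0,1]:\xi\le ar^*(\xi)\}$, which we may assume nonempty, and let $\bar\xi=\sup S$. For $\xi\le\xi'$ in $S$, we have $ar^*(\xi)\ge ar^*(\xi')\ge\xi'$. Thus $r^*\ge\bar\xi/a$ on $S$, and $\int_Sd\xi/r^*(\xi)\le a$.

Summing over the null units and using \eqref{eq:compound}, we obtain $\fdr\le\alpha$.

\paragraph{Reduction to WCS.} In the stated special case, $\bar b_j=1$ and $p_j$ is the p-value used by WCS. Its auxiliary p-values are
\[
a'_\ell=\frac{\sum_{i=1}^nw^\star(X_i)\ind\{V_i<\hat V_{n+\ell}\}+w^\star(X_{n+j})\ind\{\hat V_{n+j}<\hat V_{n+\ell}\}}{\sum_{i\in I_j}w^\star(X_i)}.
\]
They equal $a_\ell=A_j(\hat V_{n+\ell})$ when $\hat V_{n+\ell}>\hat V_{n+j}$, and otherwise $a'_\ell\le a_\ell\le p_j$. WCS retains $j$ in its first step when $p_j\le\alpha R'/m$, and prunes using the condition $\xi_jR'\le r$. By Lemma~\ref{lem:bh}, these two conditions together are equivalent to $\xi_j\le\alpha re_j/m$.\qed

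\subsection{Proof of Corollary~\ref{cor:learn}}\label{app:learn}

Write $\pi_w(x',x'')=w(x'')/(w(x')+w(x''))$. Let $\nu$ be the probability measure with density $(w^\star(x')+w^\star(x''))/(2Pw^\star)$ with respect to $P_X\otimes P_X$. A training pair has law $2\pi_{w^\star}\,d\nu$. Swapping the coordinates preserves $\nu$ and turns $\pi_u$ into $1-\pi_u$. Hence
\[
\EE[\pi_u/\pi_{w^\star}]=2\int\pi_u\,d\nu=1,\qquad\text{and so}\qquad \EE[\cL(u)/\cL(w^\star)]=1.
\]
Markov's inequality and a union bound over $\cW_0$ give $\PP(w^\star\notin\hat\cW)\le\delta$. Now condition on the training data. The conditional FDR is at most $\alpha$ when $w^\star\in\hat\cW$, by Theorem~\ref{thm:fdr}, and is at most $1$ otherwise.\qed

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

FDR control follows from Corollary~\ref{cor:learn}. Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $q$ and $B$. Put
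\[
\rho=\rho_0+\eta,\qquad \epsilon=\rho+k^{-1/2}.
\]
It suffices to bound the loss by $C\epsilon$. We may assume that $\rho<1$, so that $\rho_0=\log(2Kk)/k\ge c/k$.

Write $\|\cdot\|$ for the $L_2(P)$ norm, and $\tilde w=w/Pw\in[1/B,B]$. Fix $u^\star\in\cW_0$ with $|w^\star-u^\star|\le\Delta_{u^\star}$. Then $|\tilde w^\star-\tilde u^\star|\le\Delta_{u^\star}+B\eta$, so
\begin{equation}\label{eq:approx}
P|\tilde w^\star-\tilde u^\star|\le C\eta,\qquad\|\tilde w^\star-\tilde u^\star\|^2\le C\eta.
\end{equation}

We use two standard facts about the empirical mean $\hat{\EE}$ of at least $k$ i.i.d.\ observations.
\begin{enumerate}
\item[(F1)] For any $CKk$ functions $h$ bounded by $C$, Bernstein's inequality and a union bound give
\[
|\hat{\EE}h-\EE h|\le C\big(\sqrt{\rho_0\,\EE h^2}+\rho_0\big)
\]
for all of them, with probability at least $1-1/k$. For $h\ge0$ this implies $\frac12\EE h-C\rho_0\le\hat{\EE}h\le2\EE h+C\rho_0$.
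\item[(F2)] If $h_t(z)\in[0,B]$ is nondecreasing and right-continuous in $t$, then $\EE\sup_t|\hat{\EE}h_t-\EE h_t|\le Ck^{-1/2}$. Indeed, $h_t(z)/B$ is the conditional distribution function, given $z$, of an auxiliary variable in $[-\infty,\infty]$. Apply Jensen's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} to that variable.
\end{enumerate}

\subsection{The confidence region is small}

\begin{lemma}\label{lem:local}
Let $\cN=\{u\in\cW_0:\|\tilde u-\tilde u^\star\|^2\le C_1\rho\}$, with $C_1=C_1(q,B)$ sufficiently large. With probability at least $1-C/k$, every $w\in\hat\cW$ satisfies $|w-u|\le\Delta_u$ for some $u\in\cN$.
\end{lemma}

\begin{proof}
Use the notation of Appendix~\ref{app:learn}. By the symmetry of $\nu$,
\[
\EE\sqrt{\pi_u/\pi_{w^\star}}=\int\Big(\sqrt{\pi_u\pi_{w^\star}}+\sqrt{(1-\pi_u)(1-\pi_{w^\star})}\Big)d\nu\le1-\frac18\int(\pi_u-\pi_{w^\star})^2d\nu.
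\]
Since all weights lie in $[1,B]$,
\[
\int(\pi_u-\pi_{w^\star})^2d\nu\ge c\iint\big(u(x'')w^\star(x')-u(x')w^\star(x'')\big)^2dP_X(x')\,dP_X(x'')\ge c\|\tilde u-\tilde w^\star\|^2,
\]
where the last step is Jensen's inequality in $x'$. By independence of the pairs, Markov's inequality and a union bound, with probability at least $1-1/k$,
\begin{equation}\label{eq:hell}
\sqrt{\cL(u)/\cL(w^\star)}\le Kk\exp\big(-ck\|\tilde u-\tilde w^\star\|^2\big)\quad\text{for all }u\in\cW_0.
\end{equation}

If $|w-u|\le\Delta_u$, then $|\log\cL(w)-\log\cL(u)|\le2\sum_s\{\Delta_u(X_s')+\Delta_u(X_s'')\}$. We have $P\Delta_u\le\eta$ and $Q\Delta_u\le B\eta$. By (F1), these sums are at most $Ck\rho$ for all $u$, with probability at least $1-2/k$. On this event, any $w\in\hat\cW$ and any $u\in\cW_0$ with $|w-u|\le\Delta_u$ satisfy
\[
\cL(u)\ge e^{-Ck\rho}\cL(w)\ge e^{-Ck\rho}\frac\delta K\cL(u^\star)\ge e^{-2Ck\rho}\frac\delta K\cL(w^\star).
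\]
Comparison with \eqref{eq:hell} gives $\|\tilde u-\tilde w^\star\|^2\le C\rho$. Now apply \eqref{eq:approx}.
\end{proof}

\subsection{The budget removes the first-order error}

\begin{lemma}\label{lem:forecast}
With probability at least $1-1/k$, the following holds for all $t\in\cT$ and all $g=au+a'u'$ with $u,u'\in\cW_0$ and $|a|,|a'|\le1/(4B)$:
\begin{equation}\label{eq:ma}
\big|P[g(L_t-b_t)]\big|\le2P[g^2(L_t+b_t)]+C\rho_0.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the unlabeled part of the first fold, which fixes $\cT$ and $\cF$. For $f(x,v)=g(x)\ind\{v\le t\}$ in $\cF$, we have $M_s(f)=M_{s-1}(f)(1+z_s)$, where
\[
z_s=g(X_s')\big(L_t(X_s',Y_s')-\ind\{v_s(X_s')\le t\}\big)\in[-\tfrac12,\tfrac12].
\]
In particular, $M_s(f)>0$. Rounding a real number $v$ upward to $\cT\cup\{\infty\}$ changes no value $f(x,v)$. So $v_s(x)$ maximizes the sum in \eqref{eq:forecast} over all $v$, and consequently $\sum_fM_s(f)\le\sum_fM_{s-1}(f)$. Hence $M_k(f)\le|\cF|$ for every $f$.

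Let $\EE_{s-1}$ denote expectation given the first $s-1$ labeled points. For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Therefore
\[
S_s(f)=M_s(f)^{-1}\exp\Big\{\sum_{i\le s}\big(\EE_{i-1}z_i-2\EE_{i-1}z_i^2\big)\Big\}
\]
is a nonnegative supermartingale starting at $1$. With probability at least $1-1/k$, we thus have $S_k(f)\le k|\cF|$ for all $f$. The function $v_s$ depends only on the first $s-1$ labeled points, so
\[
\sum_{s\le k}\EE_{s-1}z_s=kP[g(L_t-\beta_t)],\qquad\sum_{s\le k}\EE_{s-1}z_s^2\le kP[g^2(L_t+\beta_t)].
\]
Combining these facts,
\[
P[g(L_t-\beta_t)]\le2P[g^2(L_t+\beta_t)]+k^{-1}\log(k|\cF|^2).
\]
The last term is at most $C\rho_0$, because $|\cF|\le K^2k(2k+1)^2$. The family $\cF$ is closed under negation, which gives the absolute value. Rounding $a$ and $a'$ to the grid changes $g$ by at most $1/(2k)$, and $0\le b_t-\beta_t\le\rho_0$. Both changes are absorbed by $C\rho_0$.
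\end{proof}

For $t\in\cT$, define
\[
\mu_t=Pb_t\ge\rho_0,\qquad\theta_t=\frac{P(\tilde u^\star L_t)}{P(\tilde u^\star b_t)},\qquad\phi_t=L_t-\theta_tb_t.
\]

\begin{lemma}\label{lem:product}
If \eqref{eq:ma} holds, then $\theta_t\le C$ and $|P(\tilde u\phi_t)|\le C\rho$ for all $t\in\cT$ and $u\in\cN$.
\end{lemma}

\begin{proof}
Let $d=|P[\tilde u^\star(L_t-b_t)]|$. For $\lambda\in(0,1]$, apply \eqref{eq:ma} to $g=\lambda\tilde u^\star/(4B)$, which is allowed because $Pu^\star\ge1$. This gives
\[
d\le C\{\lambda(PL_t+\mu_t)+\rho_0/\lambda\}.
\]
Also $PL_t\le B(B\mu_t+d)$. Taking $\lambda$ to be a small constant yields $PL_t\le C\mu_t$. Taking next $\lambda=\sqrt{\rho_0/\mu_t}$ yields $d\le C\sqrt{\rho_0\mu_t}$. Hence
\[
|\theta_t-1|\le C\sqrt{\rho_0/\mu_t}\le C.
\]
Now let $u\in\cN$. Applying \eqref{eq:ma} to $g=(\tilde u-\tilde u^\star)/(4B)$ gives $|P[(\tilde u-\tilde u^\star)(L_t-b_t)]|\le C\rho$. Since $P(\tilde u^\star\phi_t)=0$ and $\|b_t\|^2\le\mu_t$, the Cauchy--Schwarz inequality gives
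\[
|P(\tilde u\phi_t)|=|P[(\tilde u-\tilde u^\star)\phi_t]|\le C\rho+|\theta_t-1|\,\|\tilde u-\tilde u^\star\|\sqrt{\mu_t}\le C\rho.\qedhere
\]
\end{proof}

\subsection{Accuracy of the budgeted p-values}

\begin{lemma}\label{lem:acc}
Take calibration and test samples of sizes $n,m\ge k$, independent of the first fold. Let $A_{j,t}$ be the value $A_j(t)$ computed with class $\hat\cW$ and budget $b_t$. Then
\[
\EE\Big[1\wedge\max_{t\in\cT}\max_{j\le m}|A_{j,t}-F(t)|\Big]\le C\epsilon.
\]
\end{lemma}

\begin{proof}
Condition on a first fold for which the conclusions of Lemmas~\ref{lem:local} and~\ref{lem:forecast} hold. The remaining first folds have probability at most $C/k$. Let $P_n$ and $Q_m$ be the empirical measures of the new samples, and put
\[
E=\max_{t\in\cT}\Big\{|(P_n-P)(\tilde u^\star L_t)|+|(P_n-P)(\tilde u^\star b_t)|+|(Q_m-Q)b_t|\Big\}.
\]
Both $L_t$ and $b_t$ are nondecreasing in $t$, so (F2) gives $\EE E\le Ck^{-1/2}$. By (F1), with probability at least $1-C/k$, for all $u\in\cN$ and $t\in\cT$,
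\begin{equation}\label{eq:event}
P_n\Delta_u\le C\rho,\qquad\big|(P_n-P)[(\tilde u-\tilde u^\star)\phi_t]\big|\le C\rho,\qquad P_nb_t\ge c\mu_t,\qquad Q_mb_t\le C\mu_t.
\end{equation}
For the third bound we combined $P_nb_t\ge\mu_t/2-C\rho_0$ with $P_nb_t\ge\rho_0$. For the fourth we used $Qb_t\le B\mu_t$ and $\mu_t\ge\rho_0$.

Assume \eqref{eq:event}. Fix $t$, $j$ and $w\in\hat\cW$, and choose $u\in\cN$ with $|w-u|\le\Delta_u$. The contribution of $w$ to \eqref{eq:A} is $\bar b_jH/D$, where
\[
H=\frac{P_n(wL_t)+w(X_{n+j})/n}{Pu},\qquad D=\frac{P_n(wb_t)+w(X_{n+j})b_t(X_{n+j})/n}{Pu}.
\]
By Lemma~\ref{lem:product} and \eqref{eq:event},
\begin{align*}
H-\theta_tD&=P_n(\tilde u\phi_t)+O(\rho)\\
&=P(\tilde u\phi_t)+(P_n-P)[(\tilde u-\tilde u^\star)\phi_t]+(P_n-P)(\tilde u^\star\phi_t)+O(\rho)=O(\rho+E).
\end{align*}
Moreover, $D\ge P_nb_t/B\ge c\mu_t$ and $|\bar b_j-Q_mb_t|\le1/m$, so $\bar b_j/D\le C$. It follows that
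\[
\bar b_jH/D=\theta_t\bar b_j+O(\rho+E)=\theta_tQb_t+O(\rho+E).
\]
Finally, \eqref{eq:approx} gives
\[
\theta_tQb_t=\theta_tP(\tilde u^\star b_t)+O(\eta)=P(\tilde u^\star L_t)+O(\eta)=F(t)+O(\eta).
\]
All these bounds are uniform in $t$, $j$ and $w$. Take the supremum over the nonempty set $\hat\cW$, and then take expectations.
\end{proof}

\subsection{From accuracy to yield}

On $[0,\infty)\times[0,1]$, the function $\psi$ is continuous, nonincreasing in $f$, and satisfies $0\le\psi\le g$. It equals $g-f$ for $f\le qg$, equals $qg^2/f-qg$ for $qg<f<g$, and vanishes for $f\ge g$. Differentiating in each region gives
\begin{equation}\label{eq:lip}
|\psi(f,g)-\psi(f',g')|\le q^{-1}\big(1\wedge|f-f'|\big)+2|g-g'|.
\end{equation}
Write $\Psi(t)=\psi(F(t),G(t))$.

\paragraph{The grid.} Let $\kappa$ be the uniform distance between $G$ and the empirical distribution function of the scores $V(X_s'',c_s'')$. By (F2), $\EE\kappa\le Ck^{-1/2}$. If $t<\min\cT$, then $\Psi(t)\le G(t)\le\kappa$. Otherwise let $t^-$ be the largest point of $\cT$ not exceeding $t$. Then $F(t^-)\le F(t)$ and $0\le G(t)-G(t^-)\le2\kappa$. Hence $\max_{\cT}\Psi\ge\Pi^\star-4\kappa$.

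\paragraph{The cutoff.} Apply Lemma~\ref{lem:acc} and (F2) to the second fold. With \eqref{eq:lip}, they give $\EE\max_{t\in\cT}|\psi(\hat F(t),\hat G(t))-\Psi(t)|\le C\epsilon$. By the choice of $\hat t$,
\begin{equation}\label{eq:cutoff}
\EE\Psi(\hat t)\ge\Pi^\star-C\epsilon.
\end{equation}

\paragraph{The selection.} Let $F_m$ and $G_m$ be the empirical distribution functions of the $V_{n+j}$ and the $\hat V_{n+j}$. Put $S=\{j:\hat V_{n+j}\le\hat t\}$ and $A=\max_jA_{j,\hat t}$. The set $S$ contains at least $m(G_m(\hat t)-F_m(\hat t))_+$ non-null units. If the common pruning variable satisfies $\xi\le\alpha G_m(\hat t)/A$, then $r=|S|$ is feasible in \eqref{eq:prune}, and $\cR=S$. Therefore
\begin{align*}
\yield&\ge\EE\Big[\big(G_m(\hat t)-F_m(\hat t)\big)_+\min\{1,\alpha G_m(\hat t)/A\}\Big]\\
&\ge\frac\alpha q\,\EE\Big[\psi\big(A,G_m(\hat t)\big)-1\wedge|A-F_m(\hat t)|\Big].
\end{align*}
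Here $\alpha/q=1-1/(2k)$. Lemma~\ref{lem:acc}, (F2) and \eqref{eq:lip} bound the last line from below by $\EE\Psi(\hat t)-C\epsilon$. Together with \eqref{eq:cutoff}, this proves \eqref{eq:upper}.

\paragraph{Comparison with WCS.} Now let $A_j$ be computed with $\cW=\{w^\star\}$ and $b\equiv1$. Applying (F2) to its numerator and denominator gives $\EE\sup_{t,j}|A_j(t)-F(t)|\le Ck^{-1/2}$.

Suppose that WCS selects at least one unit. Let $\tau$ be the largest test score rejected in any of its $m$ BH runs, and let $j$ index a run that rejects it. Since $A_j$ is nondecreasing, that run rejects exactly the units with $\hat V_{n+\ell}\le\tau$. Thus $A_j(\tau)\le qG_m(\tau)$, and every selected unit has $\hat V_{n+\ell}\le\tau$. For a clipped score, the number of true discoveries divided by $m$ is consequently at most
\[
G_m(\tau)-F_m(\tau)\le\psi\big(A_j(\tau),G_m(\tau)\big)+|A_j(\tau)-F_m(\tau)|.
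\]
By \eqref{eq:lip} and (F2), the yield of WCS is at most $\Pi^\star+Ck^{-1/2}$. This proves the last claim of the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\cX=\{-1,1\}^K$, $Y\in\{0,1\}$, $c_{n+j}=0$ and $V(x,y)=y$. This score is clipped. If $Q(Y=0)=\theta$, then $\Pi^\star=(1-\theta)\min\{1,q/\theta\}$. Put
\[
\zeta=\frac{1-q}{2}\sqrt{1\wedge\frac{\log K}{N}},\qquad
\cW=\{1\}\cup\Big\{x\mapsto\frac{3}{2(1-\zeta x_a)}:a=1,\dots,K-1\Big\}.
\]
These functions take values in $[1,3]$. In every distribution below, $Q_X$ is uniform, so the unlabeled data always have the same law. We call $\Pi^\star-\yield$ the \emph{loss}. Constants now depend only on $q$.

\paragraph{The term $N^{-1/2}$.} Let $h=N^{-1/2}$. For $i=0,1,2$, take $P=Q$, with $Y$ independent of $X$ and $Q(Y=0)=\theta_i$, where
\[
\frac{\theta_i}{1-\theta_i}=\frac{q}{1-q}\,e^{ih}.
\]
Let $U_i$ be the probability that $\cR=\varnothing$ under distribution $i$. The test labels are independent of all observations, so $\fdr=\theta_i(1-U_i)$ and $\yield\le(1-\theta_i)(1-U_i)$. FDR control forces
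\[
U_i\ge d_i:=1-q/\theta_i=(1-q)(1-e^{-ih}),
\]
and the loss under distribution $i$ is at least $(1-\theta_i)(U_i-d_i)$. Note that $d_0=0$, $d_2\le2d_1$ and $d_1\ge(1-q)h/2$.

The Bernoulli log-partition function has second derivative at most $1/4$. So the likelihoods $f_i$ of the $N$ labels satisfy $f_1\le e^{Nh^2/8}\sqrt{f_0f_2}$. By the Cauchy--Schwarz inequality,
\[
d_1^2\le U_1^2\le e^{1/4}U_0U_2.
\]
If $U_2\ge3d_1$, the loss under distribution $2$ is at least $(1-\theta_2)d_1$, and $1-\theta_2\ge(1-q)e^{-2}$. Otherwise $U_0\ge e^{-1/4}d_1/3$, and the loss under distribution $0$ is at least $(1-q)U_0$. In both cases some loss is at least $cN^{-1/2}$.

\paragraph{The term $(\log K)/N$.} Put $C_0=22/(q(1-q)^2)$. If $\log K<C_0\sqrt N$, the preceding bound already proves the theorem. Assume therefore that $\log K\ge C_0\sqrt N$.

Let $P_0=Q_0$ be distribution $0$ above. For $a=1,\dots,K-1$, let the covariate law of $P_a$ have density $1-\zeta x_a$ with respect to the uniform law. Under both $P_a$ and $Q_a$, let
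\[
\PP(Y=0\mid X=x)=\frac{q}{1-\zeta x_a}\le1.
\]
Then $dQ_a/dP_a$ is proportional to a member of $\cW$, and $Q_a(Y=0)=q/(1-\zeta^2)\ge q+q\zeta^2$.

Let $U=1-|\cR|/m\in[0,1]$. The false discovery proportion is at least the number of false discoveries divided by $m$. This in turn is at least the fraction of null test units minus $U$. FDR control under $(P_a,Q_a)$ therefore implies
\begin{equation}\label{eq:abstain}
\EE_aU\ge q\zeta^2,\qquad a=1,\dots,K-1.
\end{equation}

The likelihood ratio of one labeled point is $dP_a/dP_0=1-\zeta x_ay/(1-q)$. Hence
\[
\EE_0\Big[\frac{dP_a}{dP_0}\frac{dP_{a'}}{dP_0}\Big]=1+\ind\{a=a'\}\frac{\zeta^2}{1-q}.
\]
The $\chi^2$-divergence of the mixture $\frac1{K-1}\sum_aP_a^N$ from $P_0^N$ is thus
\[
\frac{(1+\zeta^2/(1-q))^N-1}{K-1}\le\frac{K^{1/4}}{K-1}\le2K^{-3/4}.
\]
So their total variation distance is at most
\[
K^{-3/8}\le\frac{8}{3\log K}\le\frac{8}{3C_0\sqrt N}\le\frac{q(1-q)^2}{8\sqrt N}\le\frac{q\zeta^2}{2}.
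\]
Averaging \eqref{eq:abstain} over $a$ gives $\EE_0U\ge q\zeta^2/2$. Under $(P_0,Q_0)$, we have $\Pi^\star=1-q$ and $\yield=(1-q)(1-\EE_0U)$. The loss there is therefore at least
\[
\frac{q(1-q)^3}{8}\Big(1\wedge\frac{\log K}{N}\Big).
\]
Combining this with the first bound proves the theorem.\qed

\end{document}
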